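# A Short Proof that Frugal Bribery is Hard for the Borda Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FRUGAL-BRIBERY problem, a briber tries to make a candidate $p$ win, but may change only the votes that rank $p$ above the current winner. Dey, Misra, and Narahari proved that this problem is NP-complete for unweighted Borda elections. Their proof rests on the NP-hardness of PERMUTATION SUM, a substantial theorem of Yu, Hoogeveen, and Lenstra. We give a shorter proof whose only outside ingredient is the strong NP-completeness of 3-PARTITION. The election we build has exactly two changeable votes and no dummy candidates, and the proof works for every polynomial time computable tie-breaking rule. The NP-hardness of PERMUTATION SUM follows as a by-product.

## 1. Introduction

In a Borda election, each voter ranks all the candidates, and a candidate earns one point from a vote for every candidate ranked below it. The highest total wins. Bribery problems, introduced by Faliszewski et al. [FHH09], ask whether an outside agent can make a favorite candidate $p$ win by altering some of the votes.

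Dey, Misra, and Narahari [DMN17] considered a *frugal* briber, who approaches only the voters who would be glad to see $p$ replace the current winner. Their votes are called *vulnerable*. The first main result of that paper, its Theorem 1, is that the resulting FRUGAL-BRIBERY problem is NP-complete for unweighted Borda elections. This is the theorem we reprove.

### 1.1. Motivation

The known proof has two laborious parts. The first is imported from scheduling theory [YHL04]: it is NP-hard to decide whether a given vector is the sum of two permutations.

The second is the construction of an election with prescribed scores. The usual method moves one point at a time and spends two votes on each move. This is too wasteful for frugal bribery. Every non-vulnerable vote increases the lead of the current winner over $p$, and with $m$ candidates two vulnerable votes can recover at most $2(m-1)$ points. Dey et al. overcome this with many dummy candidates, a case distinction on parities, and a tie-breaking order built from the instance.

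We replace both parts by short arguments.

### 1.2. Contributions

We prove that FRUGAL-BRIBERY is NP-complete for unweighted Borda elections with exactly two vulnerable votes, under any polynomial time computable tie-breaking rule [Theorem 1]. The proof has two steps.

- We encode 3-PARTITION in the jumps $f(u)-u$ of a permutation $f$, using one residue class for each triple [Lemma 1]. This takes the place of the theorem of Yu et al.
- We set the score of each candidate with a single swap, and we arrange that $p$ can reach at most the *average* score. Then $p$ can win only if all the candidates tie, which forces the shape of the bribed votes.

Table 1 compares the two proofs.

| | [DMN17] | This paper |
|---|---|---|
| Hardness result assumed | PERMUTATION SUM | 3-PARTITION |
| Candidates | $4n+1$ | $n+2$ |
| Dummy candidates | $3n-1$ | none |
| Votes | $8n+2$ | $2n+4$ |
| Parity cases | for $n$ and for each entry | none |
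| Tie-breaking | built from the instance | any polynomial time rule |

*Table 1. Here $n$ is the length of the integer vector encoded in the election. A dummy is a candidate other than $p$, the current winner, and the $n$ candidates that represent the entries.*

The same construction gives the hardness of PERMUTATION SUM [Corollary 1]. For the Borda rule, it also covers unit prices with budget two [Corollary 2] and, with one extra candidate, the convention that $p$ must win without a tie [Corollary 3]. These three results were known. We do not revisit the results of [DMN17] on other voting rules or on weighted elections.

### 1.3. Related Work

Betzler et al. [BNW11] and Davies et al. [DKNW11] proved that manipulating the Borda rule is NP-hard for two manipulators. Both start from the theorem of Yu et al. [YHL04], and Dey et al. [DMN17] adapted their approach to frugal bribery.

We keep several ideas from this line of work. Two free votes encode two permutations, a strong rival $c$ is forced into last place, and a count of points leaves no slack; all three ideas appear in [DKNW11]. Adjusting scores with a vote and its near-reversal is a standard device [XCP10, DKNW11]. Placing $c$ directly above $p$ in every non-vulnerable vote comes from [DMN17].

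Yu et al. also reduce from 3-PARTITION, and they also pad the instance with many copies of two values; see the discussion in [KMPT26]. Prescribing the jumps of a permutation is the same as prescribing the diagonal sums of a permutation matrix. That problem was studied by Brunetti et al. [BDGV08] and linked to Borda manipulation in [DKNW11]. Residue classes have served as bins in scheduling with exact delays; see Bodlaender and Mallem [BM26, Appendix A] and the earlier work cited there. We are not aware of a previous use of this device for PERMUTATION SUM.

**Organization.** Section 2 fixes the definitions, Section 3 contains the proofs, and Section 4 concludes.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. A *vote* is a linear order $\succ$ on a set $\mathcal C$ of $m$ candidates, and a *profile* is a list of votes. All elections are unweighted.

Under the *Borda rule*, a vote gives $m-j$ points to the candidate in position $j$. The *score* of a candidate is its total over the profile. A *tie-breaking rule* selects one member from each nonempty set of candidates. The *winner* is the candidate it selects from those of maximum score. Lexicographic tie-breaking is the usual example.

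### 2.1. Problem Definition

**Definition 1** ([DMN17]). Given a profile and a distinguished candidate $p$, a vote is *vulnerable* if it ranks $p$ above the winner of that profile.

> **FRUGAL-BRIBERY**
>
> **Input:** A candidate set $\mathcal C$, a profile $\mathcal P$ over $\mathcal C$, and a candidate $p\in\mathcal C$.
>
> **Question:** Can the vulnerable votes of $\mathcal P$ be rewritten, leaving all other votes intact, so that $p$ becomes the winner?

In UNIFORM-FRUGAL-\$BRIBERY, the briber also pays a common price for each vulnerable vote that is rewritten, and must stay within a given budget.

## 3. Results for Unweighted Elections

We reduce from the following problem. It is NP-complete even when the numbers are written in unary [GJ79, problem SP15].

> **3-PARTITION**
>
> **Input:** Positive integers $a_1,\dots,a_{3k}$ and $B$, in unary, with $B/4<a_j<B/2$ for all $j$ and $\sum_j a_j=kB$.
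>
> **Question:** Can $a_1,\dots,a_{3k}$ be divided into $k$ groups, each with sum $B$?

The bounds on the $a_j$ force every such group to be a triple.

Given an instance, put $n=k(B+1)$. Since $B\ge3$, we have $n\ge 4k$. Define
$$
d=\big(ka_1,\dots,ka_{3k},\ \underbrace{-kB,\dots,-kB}_{k},\ \underbrace{0,\dots,0}_{n-4k}\big)\in\mathbb Z^n .
$$
This vector satisfies
$$
\sum_{i=1}^n d_i=0\qquad\text{and}\qquad |d_i|<n\ \text{ for all } i\in[n]. \tag{1}
$$
We call $d$ a *permutation difference* if there are permutations $\pi,\sigma$ of $[n]$ with $d_i=\pi(i)-\sigma(i)$ for all $i$.

**Lemma 1.** *The vector $d$ is a permutation difference if and only if the 3-PARTITION instance is a YES instance.*

*Proof.* For a permutation $f$ of $[n]$, call $f(u)-u$ its *jump* at $u$. Writing $\pi=f\circ\sigma$, we see that $d$ is a permutation difference exactly when the jumps of some permutation $f$ are the entries of $d$ in some order. Split $[n]$ into its residue classes modulo $k$:
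$$
R_r=\{r,\ r+k,\ \dots,\ r+kB\},\qquad r\in[k].
$$

Suppose that a partition exists. If its $r$-th triple is $(a,a',a'')$, let $f$ act on $R_r$ as the cycle
$$
r\ \mapsto\ r+ka\ \mapsto\ r+k(a+a')\ \mapsto\ r+kB\ \mapsto\ r
$$
and fix the other points of $R_r$. The nonzero jumps in $R_r$ are $ka$, $ka'$, $ka''$, and $-kB$. Hence the jumps of $f$ are the entries of $d$.

Conversely, suppose that the jumps of $f$ are the entries of $d$. They are all multiples of $k$, so $f$ permutes each class $R_r$. The jumps within each class therefore sum to zero. A jump of $-kB$ can start only at the largest point of a class. There are $k$ such jumps and $k$ classes, so each class has exactly one. Thus the jumps $ka_j$ within each class sum to $kB$, and the classes divide the $a_j$ into $k$ groups of sum $B$. ∎

We next turn $d$ into an election. Informally, the non-vulnerable votes put a candidate $x_i$ exactly $d_i$ points above average. They put $p$ as far below average, and a rival $c$ as far above it, as two votes can repair. The briber must then cancel all these deviations exactly.

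**Theorem 1.** *For every polynomial time computable tie-breaking rule, FRUGAL-BRIBERY is NP-complete for the Borda rule, even when exactly two votes are vulnerable.*

*Proof.* The rewritten votes are a certificate, so the problem is in NP. For hardness, take a 3-PARTITION instance and form $n$ and $d$ as above. Take $n+2$ candidates, and call $p$ the one that the tie-breaking rule selects when all of them tie. Call the others $c,x_1,\dots,x_n$.

*Pairs of votes.* The votes come in pairs, and a pair gives each candidate $n+1$ points on average. The *surplus* of a candidate in a pair is the number of points it receives there minus $n+1$. Surpluses are added over pairs. They sum to zero over all candidates, and they order the candidates just as the scores do.

For a permutation $\alpha$ of $[n]$, let $\overrightarrow{\alpha}$ list the candidates $x_i$ by decreasing value of $\alpha(i)$, and let $\overleftarrow{\alpha}$ be the reverse list. We use three kinds of pairs, with the following surpluses.

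| Pair | First vote | Second vote | $p$ | $c$ | $x_i$ |
|---|---|---|---|---|---|
| $N(\alpha,\beta)$ | $c\succ p\succ\overrightarrow{\alpha}$ | $\overleftarrow{\beta}\succ c\succ p$ | $-1$ | $1$ | $\alpha(i)-\beta(i)$ |
| $V$ | $p\succ c\succ\overrightarrow{\mathrm{id}}$ | $\overleftarrow{\mathrm{id}}\succ p\succ c$ | $1$ | $-1$ | $0$ |
| $W(\alpha,\beta)$ | $p\succ\overrightarrow{\alpha}\succ c$ | $p\succ\overleftarrow{\beta}\succ c$ | $n+1$ | $-(n+1)$ | $\alpha(i)-\beta(i)$ |

To check the last column, note that $x_i$ precedes $\alpha(i)-1$ candidates in $\overrightarrow{\alpha}$ and $n-\beta(i)$ candidates in $\overleftarrow{\beta}$. In each pair it gains two further points by preceding $p$ or $c$.

*The profile.* For each $i<n$ with $d_i\ne0$, choose a permutation $\alpha_i$ with $\alpha_i(i)-\alpha_i(n)=d_i$. This is possible because $|d_i|<n$. Obtain $\beta_i$ from $\alpha_i$ by swapping the values at $i$ and $n$. Then $N(\alpha_i,\beta_i)$ gives surplus $d_i$ to $x_i$, surplus $-d_i$ to $x_n$, and surplus $0$ to every other $x_j$. For all remaining $i\in[n+1]$, put $\alpha_i=\beta_i=\mathrm{id}$.

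Let $\mathcal P_1$ consist of the $n+1$ pairs $N(\alpha_i,\beta_i)$. Since $-\sum_{i<n}d_i=d_n$ by (1), the surpluses in $\mathcal P_1$ are
$$
p:\ -(n+1),\qquad c:\ n+1,\qquad x_i:\ d_i\quad(i\in[n]). \tag{2}
$$
Let $\mathcal P$ consist of $\mathcal P_1$ and the pair $V$. It is built in polynomial time, since $B$ is given in unary.

In $\mathcal P$, the surplus of $c$ is $n$, that of $p$ is $-n$, and that of $x_i$ is $d_i<n$. So $c$ alone has maximum score, and the vulnerable votes are exactly the two votes of $V$. By Lemma 1, it remains to show that the briber can succeed if and only if $d$ is a permutation difference.

*Forward direction.* Suppose that $d_i=\pi(i)-\sigma(i)$ for all $i$. Replace $V$ by $W(\sigma,\pi)$. This cancels every surplus in (2), so all the candidates tie and $p$ wins.

*Reverse direction.* Suppose that $p$ has maximum score once $V$ is replaced by some pair of votes. A pair gives a surplus of at most $n+1$, so by (2) the total surplus of $p$ is at most $0$. Hence every total surplus is at most $0$. As they sum to zero, all of them equal $0$.

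By (2), the new pair therefore gives surplus $n+1$ to $p$, surplus $-(n+1)$ to $c$, and surplus $-d_i$ to $x_i$. The first two values mean that both votes rank $p$ first and $c$ last. So the pair is $W(\sigma,\pi)$ for some permutations $\sigma$ and $\pi$. The third value now gives $d_i=\pi(i)-\sigma(i)$ for all $i$. ∎

We close with three known results that follow quickly. The first is the theorem on which the earlier proof relied. PERMUTATION SUM asks, for integers $X_1,\dots,X_n\in[2n]$ with sum $n(n+1)$, whether there are permutations $\pi,\rho$ of $[n]$ with $\pi(i)+\rho(i)=X_i$ for all $i$.

**Corollary 1** ([YHL04]). *PERMUTATION SUM is NP-complete.*

*Proof.* The two permutations are a certificate. For hardness, put $X_i=n+1+d_i$, which is a valid instance by (1). The substitution $\rho(i)=n+1-\sigma(i)$ shows that it is a YES instance exactly when $d$ is a permutation difference. Now apply Lemma 1. ∎

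**Corollary 2** ([DMN17, Theorem 6]). *For every polynomial time computable tie-breaking rule, UNIFORM-FRUGAL-\$BRIBERY is NP-complete for the Borda rule, even with price $1$ and budget $2$.*

*Proof.* Membership in NP is as before. The instances of Theorem 1 have only two vulnerable votes, so this budget imposes no restriction. ∎

Dey et al. remark that their proofs extend to the convention in which $p$ must win without a tie. Ours does too.

**Corollary 3.** *FRUGAL-BRIBERY for the Borda rule remains NP-complete, with exactly two vulnerable votes, if $p$ must become the only candidate of maximum score.*

*Proof.* Membership in NP is as before. Add a new candidate $z$ to the election of Theorem 1. In one vote of $\mathcal P_1$ that ends with $c\succ p$, put $z$ between $c$ and $p$. In all other votes, put $z$ last. Since $c$ is always above $z$, it is still the only candidate of maximum score, and the same two votes are vulnerable.

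After any bribery, let $s'$ denote the scores, and let $s$ denote the scores when $z$ is deleted from every vote. For an old candidate $y$, the difference $s'(y)-s(y)$ counts the votes with $y\succ z$. Among the non-vulnerable votes, this count is one smaller for $p$ than for any other old candidate. Hence, for every old candidate $y\neq p$,
$$
s'(p)-s'(y)\ \le\ s(p)-s(y)+1,
$$
with equality if both rewritten votes begin with $p\succ z$.

If $p$ alone maximizes $s'$, then this inequality shows that $p$ maximizes $s$. The reverse direction of Theorem 1 then shows that $d$ is a permutation difference.

Conversely, if $d=\pi-\sigma$, use $W(\sigma,\pi)$ with $z$ inserted second in both votes. Then $p$ leads every other old candidate by one point. It also leads $z$, since it is one place behind $z$ in one vote and ahead of $z$ in the other $2n+3$ votes. Lemma 1 completes the proof. ∎

## 4. Conclusion and Future Work

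The hardness of frugal bribery under the Borda rule follows from 3-PARTITION by two zero-sum arguments. The jumps of a permutation sum to zero on each class that it preserves, and the surpluses in an election sum to zero over the candidates.

Our vector $d$ has many repeated entries, so the argument says nothing about PERMUTATION SUM with distinct entries, which is not known to be NP-hard [KMPT26]. It would also be interesting to see whether an equally tight construction applies to unweighted FRUGAL-BRIBERY for the maximin, Copeland, and STV rules, which were left open in [DMN17].
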